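# Linear Dependence on Variance for Sampled CFR in Smoothed Games with Many Private Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibson et al. (2012) showed that Counterfactual Regret Minimization (CFR) can be run on any bounded, unbiased estimator. An estimator with variance level $V$ contributes a term of order $\sqrt{V/T}$ to their bound after $T$ iterations. We show that this term can be replaced by its square, plus a remainder that vanishes as the number of private types grows, when the payoffs are randomly perturbed.

Fix a two-player game tree with perfect recall and deal each player one of $n$ types, with chance probabilities within a constant factor of those for independent uniform types. Choose arbitrary bounded zero-sum payoffs, and give each action of each type an independent, bounded payoff shock of density at most $1/\rho$. Suppose that updates are simultaneous and that the estimator's second moment scales with the opponent's reach probability. Then, with high probability, ordinary regret matching attains exploitability
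$$\tilde O\left(\frac{V}{\rho T}+n^{-1/4}\sqrt{\frac{V}{\rho T}}\right)$$
in the perturbed game, up to a factor polynomial in the size of the fixed tree. External sampling and probing therefore need $\tilde O(n/(\rho\epsilon)+\sqrt n/(\rho\epsilon^2))$ iterations, whereas the worst case requires $\Omega(n/\epsilon^2)$. For small $\epsilon$ between $n^{-1/2}$ and $\rho$, this is optimal up to logarithms among methods that draw deals at random. With regret matching⁺, external sampling still needs $\Omega(n/\epsilon^2)$ iterations on a game of the same class.

## Introduction

Large zero-sum games with imperfect information are often solved with CFR (Zinkevich et al. 2008), which runs regret matching (Hart and Mas-Colell 2000) at every information set. When there are too many deals to enumerate, Monte Carlo CFR (MCCFR) samples them (Lanctot et al. 2009).

Gibson et al. (2012) asked how the resulting variance affects convergence. They proved a regret bound for a generic estimator and introduced probing to lower the variance. Later work improved the dependence on the failure probability (Farina, Kroer, and Sandholm 2020) and reduced noise through baselines (Schmid et al. 2019) and correlated chance sampling (Li, Chen, and Huang 2026). The convergence guarantees in these papers remain of order $1/\sqrt T$. In the worst case, learning an $\epsilon$-Nash equilibrium from trajectories takes on the order of $1/\epsilon^2$ samples per action, up to depth and logarithmic factors (Bai et al. 2022; Fiegel et al. 2023). Variants of regret matching with a $1/T$ rate are known, but they change the update rule and use exact values (Zhang, Anagnostides, and Sandholm 2025; Nguyen et al. 2026).

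We study games whose size comes from private information: a fixed tree of moves, played after each player learns one of $n$ types. The tree may have many stages, hidden actions, and further chance events. We show that the worst case is fragile in such games. After a small random perturbation of the payoffs, and for accuracies $\epsilon\ge n^{-1/2}$, existing sampling algorithms need only $\tilde O(1/\epsilon)$ samples per type. In this range the error bound is proportional to the variance rather than to the standard deviation. The algorithm is not told the size of the perturbation, and we assume nothing about uniqueness, purity, or support of the equilibria. We also prove a matching lower bound, and we show that truncating negative regrets as in CFR⁺ (Tammelin 2014) can forfeit the gain.

The closest fast rates under noise that we know of concern special matrix games (Maiti, Jamieson, and Ratliff 2023; Ito et al. 2025) and use other algorithms. Several of our ingredients are classical. Private payoff shocks are due to Harsanyi (1973), and the study of an algorithm on perturbed inputs is smoothed analysis (Spielman and Teng 2004). That few near-ties should yield fast rates is the idea behind margin conditions in classification (Mammen and Tsybakov 1999). Our last step bounds regret in terms of itself, as Gaillard, Stoltz, and van Erven (2014) do for independent losses. The new difficulty is that a learning opponent moves the ties, in a way that depends on both the shocks and the noise.

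## Background

We consider finite two-player zero-sum **extensive games** with **perfect recall**. Player $i$ has **information sets** $I\in\mathcal I_i$, actions $A(I)$, and **utility** $u_i(z)$ at each terminal history $z$. Under a profile $\sigma$, let $\pi^\sigma_{-i}(h)$ be the product of the chance and opponent probabilities along $h$, and let $\pi^\sigma(h,z)$ be the probability of continuing from $h$ to $z$. Writing $b_i(\sigma_{-i})$ for the **best response value**, the **exploitability** of $\sigma$ is $e(\sigma)=(b_1(\sigma_2)+b_2(\sigma_1))/2$.

The **counterfactual value** and **counterfactual regret** are
$$v_i(\sigma,I)=\sum_{h\in I}\pi^\sigma_{-i}(h)\sum_{z\sqsupseteq h}\pi^\sigma(h,z)u_i(z),\qquad r_i^t(I,a)=v_i(\sigma^t_{(I\to a)},I)-v_i(\sigma^t,I),$$
where $\sigma_{(I\to a)}$ takes $a$ at $I$ and otherwise follows $\sigma$.

On iteration $t$, **sampled CFR** obtains estimates $\hat r_i^t(I,a)$ for both players at the same profile $\sigma^t$ and adds them to totals that start at zero. **Regret matching** plays in proportion to the positive parts of these totals, or uniformly if none is positive. The output $\bar\sigma^T$ is the exact reach-weighted average of $\sigma^1,\dots,\sigma^T$. The **overall regrets** $R_i^T=\max_x\sum_{t\le T}(u_i(x,\sigma^t_{-i})-u_i(\sigma^t))$ satisfy
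$$R_1^T+R_2^T=2T\,e(\bar\sigma^T).\tag{1}$$

We need the usual decomposition of regret in its exact form. Let $\beta$ be a pure strategy of player $i$, and let $\sigma^t_{(I\to\beta)}$ follow $\beta$ at and below $I$. Then
$$v_i(\sigma^t_{(I\to\beta)},I)-v_i(\sigma^t,I)=\sum_{I'}r_i^t(I',\beta(I')),\tag{2}$$
where $I'$ ranges over $I$ and the later information sets of $i$ that $\beta$ can reach from $I$. Indeed, the left side equals $r_i^t(I,\beta(I))$ plus the same expression at each information set immediately following $(I,\beta(I))$, so (2) follows by induction.

## Smoothed Games with Many Types

A **skeleton** is a two-player game tree with perfect recall and no payoffs. Let it have $K$ histories, at least two actions at each information set, and at most $d\ge1$ player moves on any path. Let $\pi_0(h)>0$ be the product of its chance probabilities along $h$.

In the full game, chance deals **types** $\theta_1,\theta_2\in\{1,\dots,n\}$, each player sees their own type, and the skeleton is played. An information set is thus a pair $(\theta,J)$ of a type and a skeleton information set. Types may be correlated, and later chance moves may depend on them. We require only that the chance reach probabilities $\pi_c$ of the full game satisfy
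$$\pi_c(\theta_1,\theta_2,h)=\lambda(\theta_1,\theta_2,h)\,\frac{\pi_0(h)}{n^2},\qquad \frac1\kappa\le\lambda\le\kappa,$$
for a constant $\kappa\ge1$.

A **move** is a pair $s=(J,a)$ with $a\in A(J)$. For every type $\theta$ and move $s$ of either player, a **shock** $\xi(\theta,s)$ is drawn once, before the game is solved. The shocks are independent, lie in $[-\frac1{2d},\frac1{2d}]$, and have densities bounded by $1/\rho$. In particular $\rho\le1$. Given arbitrary **base payoffs** $u^0(\theta_1,\theta_2,z)\in[-\frac12,\frac12]$, set
$$u_1=-u_2=u^0(\theta_1,\theta_2,z)+\sum_{\text{moves }s\text{ of 1 in }z}\xi(\theta_1,s)-\sum_{\text{moves }s\text{ of 2 in }z}\xi(\theta_2,s).$$
We call the result a **smoothed game**. Its utilities lie in $[-1,1]$, and exploitability is always measured in this game. For example, the shocks may be uniform on an interval of length $\rho$.

Fix a player $i$, with own type $\theta$ and opposing type $\theta'$. Let $y^t(\theta',h)$ be $\pi_0(h)/n$ times the product of the opponent's probabilities along $h$ when type $\theta'$ follows $\sigma^t$. Define
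$$w^t(J)=\sum_{\theta'}\sum_{h\in J}y^t(\theta',h)\le1,\qquad W^t(J)=\sum_{k\le t}w^k(J).$$
Up to a factor $\kappa$, $w^t(J)$ is the probability that chance and the opponent play to $J$, given $\theta$.

Each type has probability about $1/n$, so we rescale local regrets by $n$. This does not affect regret matching. For $s=(J,a)$, write
$$r^t(\theta,s)=n\,r_i^t((\theta,J),a),\qquad \hat r^t(\theta,s)=n\,\hat r_i^t((\theta,J),a),$$
and let $R^t(\theta,s)$ and $\hat R^t(\theta,s)$ be their sums through iteration $t$.

An estimator has **variance level** $V\ge1$ if, conditionally on the shocks and all earlier iterations,
$$\mathbf E[\hat r^t(\theta,s)]=r^t(\theta,s),\qquad |\hat r^t(\theta,s)|\le V,\qquad \mathbf E[\hat r^t(\theta,s)^2]\le V\,w^t(J),\tag{3}$$
and $\sum_a\sigma^t(\theta,J,a)\,\hat r^t(\theta,J,a)=0$. The last condition says that the estimated value of an information set is the average of its estimated action values. Note that $V$ bounds the range as well as the second moment. The factor $w^t(J)$ arises naturally when chance and the opponent are sampled on-policy.

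Throughout, $f\lesssim g$ means $f\le Cg$ for a constant $C$ depending only on $\kappa$. We fix $T\ge1$ and $p\in(0,1)$, and put
$$L=\ln(3nKT/p),\qquad \Lambda=VL,\qquad \eta=\frac{K^3L}{\rho\sqrt n}.$$

## Generalized Sampling in Smoothed Games

For comparison, we first recall the known bound for a generic estimator, in unscaled units.

**Theorem 1 (Gibson et al. (2012), Theorem 2).** *Suppose that the estimates are unbiased, that estimated action values at an information set differ by at most $\hat\Delta_i$, and that the errors of the regret estimates have variance at most $\mathbf{Var}$. Let $|A_i|=\max_{I\in\mathcal I_i}|A(I)|$. With probability at least $1-p$,*
$$\frac{R_i^T}{T}\le\left(\hat\Delta_i+\sqrt{\mathbf{Var}/p}\right)\frac{|\mathcal I_i|\sqrt{|A_i|}}{\sqrt T}.$$

In our setting $|\mathcal I_i|\le nK$, and one may take $\mathbf{Var}=V/n^2$. For a fixed skeleton and fixed $p$, the variance term is then of order $\sqrt{V/T}$. Our main result has the square of this quantity as its first term.

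**Theorem 2.** *Run sampled CFR on a smoothed game with any estimator of variance level $V$. With probability at least $1-p$ over the shocks and the estimates,*
$$e(\bar\sigma^T)\lesssim K^3\left(\frac{VL^3}{\rho T}+\frac{1}{n^{1/4}}\sqrt{\frac{VL^3}{\rho T}}\right).$$

The intuition is as follows. After $T$ iterations, each type's values are known to within about $\sqrt{V/T}$. Only about a $\sqrt{V/T}/\rho$ fraction of the types are this close to indifference, and regret matching stops accumulating regret at the others. The product of these two quantities is $V/(\rho T)$. Three lemmas turn this into a proof.

Say that $(\theta,J)$ is **settled on $a$** at iteration $k$ if $\hat R^{k-1}(\theta,J,b)\le-V$ for every $b\ne a$. For $s=(J,a)$, let
$$N^t(\theta,s)=\sum_{k\le t}w^k(J)\,\mathbf 1[(\theta,J)\text{ is not settled on }a\text{ at iteration }k].$$
The first lemma says that only these iterations contribute variance.

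**Lemma 1.** *For any value of the shocks, with probability at least $1-p/2$, the following holds for both players and all $t\le T$, $\theta$, and $s=(J,a)$. The number $\max_b\hat R^t(\theta,J,b)$ is nonnegative, and*
$$\max_b\hat R^t(\theta,J,b)+\big|\hat R^t(\theta,s)-R^t(\theta,s)\big|\lesssim\sqrt{K\Lambda\,(N^t(\theta,s)+\Lambda)}.$$

To say when an information set settles, we describe best responses. An **opponent weighting** $Y$ is a nonnegative combination of vectors $y$ that arise from opponent strategies as above. The main example is $Y^t=\sum_{k\le t}y^k$. Put $W_Y(J)=\sum_{\theta'}\sum_{h\in J}Y(\theta',h)$.

For $s=(J,a)$, let $Z_s$ be the set of terminal skeleton histories in which $s$ is player $i$'s last move. Let $\tilde u$ be $u_i$ with player $i$'s own shocks removed, so $|\tilde u|\le1$. Define
$$c_Y(\theta,s)=\sum_{\theta'}\sum_{h\in J}Y(\theta',h)\lambda(\theta,\theta',h),$$
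$$g_Y(\theta,s)=\sum_{\theta'}\sum_{z\in Z_s}Y(\theta',z)\lambda(\theta,\theta',z)\tilde u(\theta,\theta',z),$$
$$Q_Y(\theta,s)=c_Y(\theta,s)\,\xi(\theta,s)+g_Y(\theta,s)+\sum_{J'}\max_bQ_Y(\theta,J',b),\tag{4}$$
where $J'$ ranges over player $i$'s skeleton information sets immediately following $s$. Thus $Q_Y(\theta,s)$ is the scaled counterfactual value of taking $s$ and then playing optimally against $Y$. It omits the player's shocks from before $J$, which are common to all actions at $J$. When $W_Y(J)>0$, the **margin** of $s$ is
$$\mu_Y(\theta,s)=\frac{Q_Y(\theta,J,a)-\max_{b\ne a}Q_Y(\theta,J,b)}{W_Y(J)}.$$

**Lemma 2.** *There is a constant $C_0$ such that, on the event of Lemma 1, the following holds for all $t\le T$. If $W^t(J)\ge\Lambda$ and $\mu_{Y^t}(\theta,J,a)\ge C_0\sqrt{K^3\Lambda/W^t(J)}$, then $(\theta,J)$ is settled on $a$ at iteration $t+1$.*

It is not enough to know that few types have small margins at each time. Lemma 1 is concave in $N^t$, so it gives a weak bound if different types take turns being unsettled. We must show that largely the same types remain near indifference throughout the run. The next lemma proves this whenever a single strategy is a good response to the opponent weightings involved.

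Let $\Psi(x,Y)\ge0$ be the **loss** of strategy $x$ against $Y$: the utility of a best response to $Y$ minus that of $x$, with utility extended linearly in $Y$. The **path** of a move $s$ consists of the player's own moves leading to $s$, together with $s$.

**Lemma 3.** *With probability at least $1-p/2$ over the shocks, the following holds for both players, every move $s=(J,a)$, and every $Y$ with $W_Y(J)>0$. Let $\Theta$ be the set of types for which all moves on the path of $s$ have nonnegative margin against $Y$. There are weights $D(\theta)>0$ with*
$$\frac1n\sum_{\theta\in\Theta}\frac1{D(\theta)}\lesssim L\tag{5}$$
*such that, for every strategy $x$, every $m\ge0$, and every $Y'$ with $0<W_{Y'}(J)\le W_Y(J)$,*
$$\frac1n\sum_{\theta\in\Theta}D(\theta)\,\mathbf 1[\mu_{Y'}(\theta,s)\le m]\lesssim\frac{\Psi(x,Y)+\Psi(x,Y')}{\rho\,W_{Y'}(J)}+\frac{m^2}{\rho^2}+\eta.\tag{6}$$

The weights do not depend on $Y'$, so one set of weights serves every earlier iteration. In a zero-sum game, the loss of an equilibrium strategy against $Y^t$ is at most $R_1^t+R_2^t$. The three lemmas therefore bound the regret in terms of its own square root, which gives Theorem 2.

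Lemmas 1 and 2 are proved in Appendix A, Lemma 3 in Appendix B, and Theorem 2 in Appendix C.

## Application to CFR Sampling Algorithms

**Probing** (Gibson et al. 2012) samples chance and the opponent on-policy, recurses on a sampled subset of the traversing player's actions, and evaluates each remaining action by one roll-out. Let $q(I)\ge\delta>0$ be the probability that all of the player's own actions leading to $I$ are sampled. **External sampling** (Lanctot et al. 2009) is the case $\delta=1$. The estimates are unbiased (Gibson et al. 2012, Proposition 1), and the value of an information set is estimated by averaging its action values.

An information set $I=(\theta,J)$ is updated at most once per traversal, with probability at most $q(I)\kappa w^t(J)/n$. The scaled update has magnitude at most $2n/q(I)$. Hence (3) holds with $V=4\kappa n/\delta$, and Theorem 2 gives the following.

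**Corollary 1.** *In a smoothed game with fixed $\kappa$, external sampling and probing, with simultaneous updates and exact averaging, attain exploitability $\epsilon$ with probability at least $1-p$ after*
$$\tilde O\left(\frac{K^3\,n}{\delta\rho\,\epsilon}+\frac{K^6\sqrt n}{\delta\rho\,\epsilon^2}\right)$$
*iterations. Each iteration visits $O(K)$ histories.*

For fixed $K$, $\rho$, and $\delta$, this improves on $n/\epsilon^2$ by a factor of $\min\{1/\epsilon,\sqrt n\}$, up to logarithms. The pseudocode of Gibson et al. updates the players in turn and estimates the average by sampling. Those two implementation choices are not covered here.

Unsampled CFR has variance level $4\kappa^2$. For fixed $K$ and $\rho$, its exploitability is therefore $\tilde O(1/T)$ for $T\le\sqrt n$.

Theorem 2 also holds for Linear CFR (Brown and Sandholm 2019), with or without sampling. Multiplying $y^t$, $r^t$, and $\hat r^t$ by $t/T$ preserves (3) and all three lemmas. In (1), the number of iterations is replaced by their total weight, which at time $T$ is at least $T/2$.

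## Lower Bounds

Both lower bounds use the **entry skeleton**, in which player 1 chooses *stay* or *enter* and the game ends. Types are independent and uniform, so $K=3$ and $\kappa=1$. The proofs are in Appendix D.

**Theorem 3.** *Let the shocks be uniform on $[-\rho/2,\rho/2]$, with $\rho\le1$. Consider an algorithm that is given the shocks and sees base payoffs only on a random set of deals. Suppose that this set is independent of the payoffs and contains in expectation at most $k$ deals for each type of player 1, where $1\le k\le n/1000$. Then there are base payoffs on the entry skeleton for which its output $\sigma$ satisfies*
$$\mathbf E[e(\sigma)]\ge c\,\min\left\{\frac1{\rho k},\frac1{\sqrt k}\right\},$$
*where $c>0$ is an absolute constant.*

Take $k=c'/(\rho\epsilon)$ for a small constant $c'$. When $n^{-1/2}\le\epsilon\le\min\{\rho,c'\}$, expected exploitability $\epsilon$ then requires $\Omega(n/(\rho\epsilon))$ random deals. This matches Corollary 1 up to logarithms for fixed $K$ and $\delta$, however much probing is done within each deal. Taking $\rho=\epsilon$ recovers the worst-case order $n/\epsilon^2$, so the dependence on $\rho$ is necessary.

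The dependence on $V$ is also attained. For $V\ge4$, give each type of player 1 one external sampling traversal with probability $4/V$ per iteration, and reweight the result to be unbiased. On the entry skeleton this estimator has variance level $V$, with $k=4T/V$. Its expected error is $\Omega(V/(\rho T))$ whenever $\rho^{-2}\le k\le n/1000$.

Our upper bound relies on the negative regrets that let an information set settle. **Regret matching⁺** resets negative totals to zero after each update, and the conclusion then fails.

**Proposition 1.** *Let $n$ be divisible by 4. There are base payoffs on the entry skeleton with the following property. For all shocks of magnitude at most $1/16$, external sampling with regret matching⁺ satisfies*
$$\mathbf E[e(\sigma)]\ge\frac{1}{512\sqrt{1+T/n}}$$
*whenever $\sigma$ is an average of $\sigma^1,\dots,\sigma^T$ with deterministic weights.*

On this game, for fixed $\rho$ and small $\epsilon\ge n^{-1/2}$, sampled CFR needs $\tilde O(n/\epsilon)$ iterations and sampled CFR⁺ needs $\Omega(n/\epsilon^2)$. This agrees with the empirical observation that CFR⁺ loses its advantage under sampling (Burch 2017).

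## Conclusion

In smoothed games with many types, sampling noise costs regret mainly at the few types that are nearly indifferent. As a result, ordinary regret matching has an error bound linear in the variance level over a range of accuracies that widens with the number of types. For a fixed skeleton size, no method that draws deals at random improves on this bound by more than logarithmic factors in the range covered by our lower bound.

The result applies to the perturbed game, and it improves on worst-case bounds only when $n$ and $1/\epsilon$ exceed polynomials in $K$ and $1/\rho$. We have not optimized the powers of $K$ or run experiments. We do not know whether the factor $n^{-1/4}$ in Theorem 2 is sharp. Theorem 3 also leaves room for algorithms that choose adaptively which types to sample.

## References

Bai, Y.; Jin, C.; Mei, S.; and Yu, T. 2022. Near-optimal learning of extensive-form games with imperfect information. In *ICML*.

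Brown, N., and Sandholm, T. 2019. Solving imperfect-information games via discounted regret minimization. In *AAAI*.

Burch, N. 2017. *Time and Space: Why Imperfect Information Games are Hard*. Ph.D. thesis, University of Alberta.

Farina, G.; Kroer, C.; and Sandholm, T. 2020. Stochastic regret minimization in extensive-form games. In *ICML*.

Fiegel, C.; Ménard, P.; Kozuno, T.; Munos, R.; Perchet, V.; and Valko, M. 2023. Adapting to game trees in zero-sum imperfect information games. In *ICML*.

Freedman, D. 1975. On tail probabilities for martingales. *Annals of Probability* 3:100–118.

Gaillard, P.; Stoltz, G.; and van Erven, T. 2014. A second-order bound with excess losses. In *COLT*.

Gibson, R.; Lanctot, M.; Burch, N.; Szafron, D.; and Bowling, M. 2012. Generalized sampling and variance in counterfactual regret minimization. In *AAAI*.

Harsanyi, J. 1973. Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points. *International Journal of Game Theory* 2:1–23.

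Hart, S., and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68:1127–1150.

Ito, S.; Luo, H.; Tsuchiya, T.; and Wu, Y. 2025. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. In *COLT*.

Lanctot, M.; Waugh, K.; Zinkevich, M.; and Bowling, M. 2009. Monte Carlo sampling for regret minimization in extensive games. In *NIPS 22*.

Li, B.; Chen, Y.; and Huang, L. 2026. Correlated chance sampling for Monte Carlo counterfactual regret minimization. arXiv:2607.27035.

Maiti, A.; Jamieson, K.; and Ratliff, L. 2023. Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565.

Mammen, E., and Tsybakov, A. 1999. Smooth discrimination analysis. *Annals of Statistics* 27:1808–1829.

Mulmuley, K.; Vazirani, U.; and Vazirani, V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7:105–113.

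Nguyen, A. D.; Anagnostides, I.; Zhang, B. H.; and Sandholm, T. 2026. On the convergence of alternating regret matching algorithms. arXiv:2611.02521.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Schmid, M.; Burch, N.; Lanctot, M.; Moravčík, M.; Kadlec, R.; and Bowling, M. 2019. Variance reduction in Monte Carlo counterfactual regret minimization (VR-MCCFR) for extensive form games using baselines. In *AAAI*.

Spielman, D., and Teng, S.-H. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51:385–463.

Tammelin, O. 2014. Solving large imperfect information games using CFR⁺. arXiv:1407.5042.

Zhang, B. H.; Anagnostides, I.; and Sandholm, T. 2025. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407.

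Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2008. Regret minimization in games with incomplete information. In *NIPS 20*.

## Appendix A

This appendix collects two standard facts and then proves Lemmas 1 and 2.

**Concentration.** We use an inequality in the style of Freedman (1975). Let $X_k\in[-1,1]$ be adapted, and write $\mathbf E_k$ for expectation given the past. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_{k\le t}(X_k-\mathbf E_k[X_k+X_k^2])$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-e^{-\ell}$,
$$\sum_{k\le t}X_k\le\sum_{k\le t}\mathbf E_k[X_k+X_k^2]+\ell\quad\text{for all }t.\tag{7}$$
If $X_k\in[0,1]$, applying (7) to $X_k$ and to $-X_k/2$ gives
$$\sum X_k\le2\sum\mathbf E_k[X_k]+\ell,\qquad \sum\mathbf E_k[X_k]\le2\sum X_k+4\ell,\tag{8}$$
each with probability at least $1-e^{-\ell}$.

**Monotonicity of reach.** If $s'=(J',b)$ is a move of player $i$ at or below $J$, then
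$$\sum_{\theta'}\sum_{z\in Z_{s'}}Y(\theta',z)\le W_Y(J')\le W_Y(J).\tag{9}$$
By linearity it suffices to check this for a single opponent strategy. Draw the opponent's type uniformly, use the skeleton's chance probabilities, and let player $i$ follow a pure strategy that takes every move on the path of $s'$. By perfect recall, the three quantities are the probabilities of three nested events.

We also use repeatedly that a player has at most $K$ moves.

**Proof of Lemma 1.** Fix $\theta$ and $s=(J,a)$. Write $\hat R^k$ and $\hat r^k$ for the vectors of totals and updates at $(\theta,J)$, and $\hat R^{k,+}$ for the positive part of $\hat R^k$. Since $\hat r^k$ has mean zero under $\sigma^k$, regret matching gives $\langle\hat R^{k-1,+},\hat r^k\rangle=0$.

Each $\hat R^k$ is zero or has a positive entry. Indeed, if $\hat R^{k-1}=0$, then play is uniform and the entries of $\hat R^k$ sum to zero. If $\hat R^{k-1}$ has a positive entry, then $\langle\hat R^{k-1,+},\hat R^k\rangle=\|\hat R^{k-1,+}\|^2>0$. This proves the nonnegativity claim.

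On every iteration,
$$\|\hat R^{k,+}\|^2\le\|\hat R^{k-1,+}+\hat r^k\|^2=\|\hat R^{k-1,+}\|^2+\|\hat r^k\|^2.$$
Suppose that $(\theta,J)$ is settled on $a$ at iteration $k$. Then $\hat R^{k-1}$ is nonzero, so its entry at $a$ is positive and $\sigma^k$ takes $a$ with certainty. Hence $\hat r^k(\theta,s)=r^k(\theta,s)=0$. The other totals increase by at most $V$ and remain nonpositive. Such an iteration therefore changes neither the positive part of $\hat R$ nor the difference $\hat R(\theta,s)-R(\theta,s)$.

Whether iteration $k$ is settled is determined by the past. Write $N=N^t(\theta,s)$, and apply (8) to $\mathbf 1[\text{not settled on }a]\,\|\hat r^k\|^2/(KV^2)$. By (3), this gives
$$\|\hat R^{t,+}\|^2\le2KVN+KV^2\ell.$$

Next apply (7) to $\pm\nu(\hat r^k(\theta,s)-r^k(\theta,s))$ for each $\nu=2^{-j}/(2V)$ with $0\le j\le\lceil\log_2T\rceil$. These variables have conditional mean zero and vanish on settled iterations, so
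$$|\hat R^t(\theta,s)-R^t(\theta,s)|\le\nu VN+\ell/\nu.$$
For $\ell\ge1$, the minimizer $\sqrt{\ell/(VN)}$ of the right side is at least $1/(VT)$. If it exceeds $1/(2V)$, the choice $j=0$ gives the bound $4V\ell$. Otherwise some grid value is within a factor of two of it and gives $3\sqrt{VN\ell}$.

A union bound over players, types, moves, signs, and grid values allows $\ell\lesssim L$. Both bounds are then $\lesssim\sqrt{K\Lambda(N+\Lambda)}$. ∎

**Proof of Lemma 2.** By (9), every move $s'$ at or below $J$ has $N^t(\theta,s')\le W^t(J)$. Since $W^t(J)\ge\Lambda$, we can choose $\zeta$ with
$$V\le\zeta\lesssim\sqrt{K\Lambda W^t(J)}$$
that bounds the left side of Lemma 1 for all these moves. In particular $R^t(\theta,s')\le\zeta$. Also $R^t(\theta,s')\ge-\zeta$ whenever $s'$ maximizes $\hat R^t$ at its information set.

Sum (2) over iterations, and maximize over pure strategies that take $b$ at $J$. This gives
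$$Q_{Y^t}(\theta,J,b)=U+R^t(\theta,J,b)+E_b.$$
Here $U$ does not depend on $b$, and $E_b$ is the largest sum of the $R^t(\theta,s')$ over the later moves of a pure continuation. Every such sum is at most $K\zeta$. The continuation that always maximizes $\hat R^t$ has sum at least $-K\zeta$. So $|E_b|\le K\zeta$.

Write $\mu=\mu_{Y^t}(\theta,J,a)$. For $b\ne a$ we obtain
$$\hat R^t(\theta,J,b)\le R^t(\theta,J,b)+\zeta\le R^t(\theta,J,a)+(2K+1)\zeta-W^t(J)\mu\le(2K+2)\zeta-W^t(J)\mu.$$
For a large enough $C_0$, the hypothesis gives $W^t(J)\mu\ge(2K+3)\zeta$. Hence $\hat R^t(\theta,J,b)\le-\zeta\le-V$. ∎

## Appendix B

Lemma 3 must hold for all opponent weightings at once, because those produced by the algorithm depend on the shocks. We first reduce to a finite family using Maurey's sampling argument (Pisier 1981).

A **table for $J$** assigns numbers $c(\theta,s')\ge0$ and $g(\theta,s')$ to all types and all of player $i$'s moves at or below $J$, with $c(\theta,s')\in[1/\kappa,\kappa]$ for moves at $J$ itself. Using these numbers in recursion (4) defines values $\tilde Q$, and margins
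$$\tilde\mu(\theta,J,a)=\tilde Q(\theta,J,a)-\max_{b\ne a}\tilde Q(\theta,J,b).$$
For a fixed table, $\tilde\mu(\theta,J,a)$ depends only on the shocks of type $\theta$. It is affine in $\xi(\theta,J,a)$, with slope in $[1/\kappa,\kappa]$. It is continuous and nondecreasing in the shock of each move below $(J,a)$.

**Lemma 4.** *For every $J$ and $\phi\in(0,1]$ there is a family $\mathcal C_J$ of tables, not depending on player $i$'s shocks, with $\ln|\mathcal C_J|\lesssim K^3L^2/\phi^2$ and the following property. For every $Y$ with $W_Y(J)>0$, some table in $\mathcal C_J$ satisfies*
$$|\tilde\mu(\theta,J,a)-\mu_Y(\theta,J,a)|\le\phi$$
*for all $\theta$, all $a$, and all values in $[-1,1]$ of player $i$'s shocks.*

**Proof.** Scale $Y$ so that $W_Y(J)=1$. Consider any of the at most $2K$ functions $c_Y(\cdot,s')$ and $g_Y(\cdot,s')$, with $s'$ at or below $J$. By (9), it is a convex combination of the zero function and at most $nK$ functions bounded by $\kappa$. These functions depend on neither $Y$ nor player $i$'s shocks.

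Sample $S$ of them independently according to the weights. By Hoeffding's inequality and a union bound over types, for a suitable $S\lesssim K^2L/\phi^2$ there is a sample whose average is within $\phi/(4K)$ of the target at every type.

Let $\mathcal C_J$ consist of all tables formed from such averages of $S$ functions, with the coefficients $c$ at $J$ clipped to $[1/\kappa,\kappa]$. Clipping cannot increase the error, since the true coefficients lie in this interval. There are at most $(nK+1)^{2KS}$ tables. Each move contributes an error of at most $\phi/(2K)$ to (4). Values are therefore accurate to $\phi/2$, and margins to $\phi$. ∎

**Proof of Lemma 3.** If $\eta\ge1$, take $D=1$. Otherwise set $\phi=\rho\sqrt\eta/K$, and note that
$$K^4L^2/\phi^2=n\eta.\tag{10}$$
Fix a player and condition on the opponent's shocks, which fixes the families in Lemma 4. We write $\langle f\rangle=\frac1n\sum_\theta f(\theta)$.

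*Step 1: a fixed configuration.* A **configuration** consists of:

- a move $s=(J,a)$, with path $s_1,\dots,s_k=s$ at information sets $J_1,\dots,J_k=J$;
- a table from each $\mathcal C_{J_j}$, whose margin for $s_j$ we denote by $\tilde\mu_j$;
- one further table from $\mathcal C_J$, whose margin for $s$ we denote by $\tilde\mu'$;
- a number $\omega$ from the grid $\sqrt\eta,2\sqrt\eta,4\sqrt\eta,\dots$, stopped at its first value that is at least 1.

Fix a configuration. Call a type **borderline** if $|\tilde\mu_j|\le\phi$ for some $j$, and **clear** if $\tilde\mu_j\ge\phi$ for all $j$. Since $\tilde\mu_j$ has slope at least $1/\kappa$ in $\xi(\theta,s_j)$, a type is borderline with probability at most $2K\kappa\phi/\rho=2\kappa\sqrt\eta$.

We now vary one shock while holding the others fixed, as in the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987). Write $\xi=\xi(\theta,s)$, let $F$ be its distribution function, and put $U=F(\xi)$. Then $F$ is $(1/\rho)$-Lipschitz, and $U$ is uniform on $[0,1]$ and independent of the other shocks. Define two thresholds that depend only on those other shocks.

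- The set of $\xi\in[-1,1]$ that make $\theta$ clear is an interval $[\tau,1]$ or is empty. If it is empty, put $\tau=\infty$ and $F(\tau)=1$.
- Let $\chi$ be the real value of $\xi$ at which $\tilde\mu'=-\phi$.

Put $D_0=(U-F(\tau))^+$, and define three variables with values in $[0,1]$:
$$A=\frac{\eta\,\mathbf 1[\theta\text{ is clear}]}{D_0+\eta},\qquad X=\big(\min\{U-F(\tau),\,F(\chi)-U\}\big)^+,\qquad X'=D_0\,\mathbf 1[U\le F(\chi)+\omega].$$
Let $G=(F(\chi)-F(\tau))^+$. Integrating over $U$ gives
$$\mathbf E_U[A]\le\eta\ln(1+1/\eta)\lesssim\eta L,\qquad \mathbf E_U[X]=\frac{G^2}4,\qquad \mathbf E_U[X']\le\frac{(G+\omega)^2}2\le G^2+\omega^2.$$
In particular, $\mathbf E[X']\le4\,\mathbf E[X]+\omega^2$.

*Step 2: all configurations.* For a fixed configuration, these variables and the borderline indicators are independent across types. By Lemma 4 and (10), the logarithm of the number of configurations is $\lesssim n\eta$. Also $L\le n\eta$.

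Apply (8) with $\ell$ a large multiple of $n\eta$. With probability at least $1-p/4$, every configuration satisfies
$$\langle\mathbf 1[\text{borderline}]\rangle\lesssim\sqrt\eta,\qquad\langle A\rangle\lesssim\eta L,\qquad\langle X'\rangle\lesssim\langle X\rangle+\omega^2+\eta.\tag{11}$$
The third bound uses the first inequality of (8) for $X'$ and the second for $X$. Thus (11) holds for both players with probability at least $1-p/2$. The rest of the proof is deterministic.

*Step 3: the weights.* Given $s$ and $Y$, choose for each $J_j$ a table that approximates $Y$ as in Lemma 4. This is possible because $W_Y(J_j)\ge W_Y(J)>0$. Every $\theta\in\Theta$ has $\tilde\mu_j\ge-\phi$ for all $j$, so it is clear or borderline. Set
$$D(\theta)=\begin{cases}D_0+\eta&\text{if }\theta\text{ is clear},\\ \sqrt\eta&\text{otherwise.}\end{cases}$$
These weights involve neither the further table nor $\omega$. The first two bounds in (11) give (5).

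Given $Y'$ and $m$, choose the further table to approximate $Y'$. If $\mu_{Y'}(\theta,s)\le m$, then $\tilde\mu'\le m+\phi$, and so $\xi\le\chi+\kappa(m+2\phi)$. Let $\omega$ be the least grid value that is at least $\min\{1,\kappa(m+2\phi)/\rho\}$. Then $\mu_{Y'}(\theta,s)\le m$ implies $U\le F(\chi)+\omega$, and $\omega^2\lesssim m^2/\rho^2+\eta$. By (11), the left side of (6) is at most
$$\langle X'\rangle+\eta+\sqrt\eta\,\langle\mathbf 1[\text{borderline}]\rangle\lesssim\langle X\rangle+m^2/\rho^2+\eta.\tag{12}$$

*Step 4: types with $X>0$ force a loss.* Say that a pure strategy $\beta$ of type $\theta$ **plays** a move if it takes every move on that move's path. Telescoping (4) shows that its scaled loss against $Y$ is
$$\psi_\theta(\beta,Y)=\sum_{(J',b)\text{ played by }\beta}\Big(\max_{b'}Q_Y(\theta,J',b')-Q_Y(\theta,J',b)\Big).$$
All terms are nonnegative. By perfect recall, $x$ corresponds to a distribution over pure strategies for each type. This distribution does not depend on $Y$, and $\Psi(x,Y)=\langle\mathbf E_\beta\,\psi_\theta(\beta,Y)\rangle$.

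Suppose that $X(\theta)>0$. Then $\tau<\xi<\chi$, and
$$\rho X(\theta)\le\min\{\xi-\tau,\ \chi-\xi\}.$$

First suppose that $\beta$ plays $s$. We have $\mu_{Y'}(\theta,s)\le\tilde\mu'+\phi\le-(\chi-\xi)/\kappa$. Hence
$$\psi_\theta(\beta,Y')\ge W_{Y'}(J)(\chi-\xi)/\kappa.$$

Now suppose that $\beta$ does not play $s$. Then it plays a move $(J_j,b)\ne s_j$ for some $j$. If the shock of $s$ were $\tau$, the type would be clear, so all of $s_1,\dots,s_k$ would have nonnegative margin against $Y$. Raise the shock from $\tau$ to $\xi$. Since each move on the path is already optimal at its information set, (4) shows that $Q_Y(\theta,s_k),\dots,Q_Y(\theta,s_1)$ each increase by exactly $c_Y(\theta,s)(\xi-\tau)$. The values of the alternatives to these moves do not change. Hence
$$\psi_\theta(\beta,Y)\ge c_Y(\theta,s)(\xi-\tau)\ge W_Y(J)(\xi-\tau)/\kappa.$$

Since $W_{Y'}(J)\le W_Y(J)$, both cases give
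$$\rho\,W_{Y'}(J)\,X(\theta)\le\kappa\big(\psi_\theta(\beta,Y)+\psi_\theta(\beta,Y')\big).$$
This also holds when $X(\theta)=0$. Averaging over $\beta$ and $\theta$ and substituting in (12) proves (6). ∎

## Appendix C

**Proof of Theorem 2.** Work on the events of Lemmas 1 and 3, which hold together with probability at least $1-p$. Let
$$M=\max_{t\le T}\,(R_1^t+R_2^t)\ge0.$$
Fix a player $i$. Let $x$ be an equilibrium strategy of that player in the smoothed game, and let $v_i^*$ be the player's value. We have $u_i(x,\bar\sigma^t_{-i})\ge v_i^*\ge-b_{-i}(\bar\sigma_i^t)$. By (1), for every $t\le T$,
$$\Psi(x,Y^t)=t\big(b_i(\bar\sigma^t_{-i})-u_i(x,\bar\sigma^t_{-i})\big)\le2t\,e(\bar\sigma^t)\le M.\tag{13}$$

Fix $t\le T$. Let $\beta_\theta$ maximize $Q_{Y^t}(\theta,J,\cdot)$ at every $J$. These strategies form a best response to $Y^t$, so (2) gives
$$R_i^t=\frac1n\sum_\theta\ \sum_{s\text{ played by }\beta_\theta}R^t(\theta,s).\tag{14}$$
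Moves with $W^t(J)=0$ contribute zero. Fix any other move $s=(J,a)$, and take $\Theta$ and $D$ from Lemma 3 with $Y=Y^t$. Every type whose $\beta_\theta$ plays $s$ belongs to $\Theta$. We drop $J$ from the notation $w^k(J)$ and $W^k(J)$.

The iterations with $W^{k-1}<\Lambda$ have total weight at most $\Lambda+1\le2\Lambda$. Let $\mathcal T$ be the set of the other iterations $k\le t$, and put $m_k=C_0\sqrt{K^3\Lambda/W^{k-1}}$. By Lemma 2,
$$N^t(\theta,s)\le2\Lambda+N'(\theta),\qquad N'(\theta)=\sum_{k\in\mathcal T}w^k\,\mathbf 1[\mu_{Y^{k-1}}(\theta,s)\le m_k].$$
For $k\in\mathcal T$ we have $w^k\le1\le W^{k-1}$, and so
$$\sum_{k\in\mathcal T}\frac{w^k}{W^{k-1}}\le2\sum_{k\in\mathcal T}\ln\frac{W^k}{W^{k-1}}\le2L.$$

Apply (6) with $Y'=Y^{k-1}$ and $m=m_k$, multiply by $w^k$, and sum over $\mathcal T$. Using (13),
$$\frac1n\sum_{\theta\in\Theta}D(\theta)N'(\theta)\lesssim L\left(\frac M\rho+\frac{K^3\Lambda}{\rho^2}\right)+\eta T.$$
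By the Cauchy–Schwarz inequality and (5),
$$\frac1n\sum_{\theta\in\Theta}\sqrt{N'(\theta)}\lesssim L\sqrt{\frac M\rho}+\frac{L\sqrt{K^3\Lambda}}{\rho}+\sqrt{L\eta T}.$$

Lemma 1 gives $R^t(\theta,s)\lesssim\sqrt{K\Lambda}\,\big(\sqrt\Lambda+\sqrt{N'(\theta)}\big)$. Substitute this in (14) and sum over the at most $K$ moves. With $B=K^3VL^3/\rho$, we obtain
$$R_i^t\lesssim K^{3/2}L\sqrt{\frac{\Lambda M}\rho}+\frac{K^3L\Lambda}\rho+\sqrt{K^3\Lambda L\eta T}\ \le\ \sqrt{BM}+B+\sqrt{\frac{K^3BT}{\sqrt n}}.$$

This holds for both players and all $t\le T$, so the same bound holds for $M$ up to a factor of two. For any constant $C$ we have $C\sqrt{BM}\le M/2+C^2B/2$. Absorbing the term $M/2$ gives
$$M\lesssim B+\sqrt{K^3BT/\sqrt n}.$$
Finally, $e(\bar\sigma^T)\le M/(2T)$ by (1), which is the stated bound. ∎

## Appendix D

On the entry skeleton player 2 has no decisions. Exploitability is therefore half of player 1's loss relative to optimal play, averaged over types. In both proofs, staying has base payoff zero.

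**Proof of Theorem 3.** Let $\gamma=1/(8\sqrt k)$. Draw independent uniform signs $\varsigma_\theta$, one for each type of player 1. Given the signs, let the base payoffs for entering be independent, with values $\pm\frac12$ and mean $\varsigma_\theta\gamma$ at each deal $(\theta,\theta')$.

Fix $\theta$ and the shocks. An action drawn from the algorithm's output for $\theta$ is a guess of $\varsigma_\theta$, with entering read as $+1$. The Kullback–Leibler divergence between the two possible laws of one payoff is
$$2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.$$
The set of deals is independent of the payoffs. So the divergence between the laws of all observations under $\varsigma_\theta=1$ and $\varsigma_\theta=-1$ is at most $16\gamma^2k=1/4$. By Pinsker's inequality, the guess is wrong with probability at least $(1-\sqrt{1/8})/2>0.32$.

By Chebyshev's inequality, the average of the $n$ base payoffs for entering with type $\theta$ differs from $\varsigma_\theta\gamma$ by more than $\gamma/2$ with probability at most $1/(n\gamma^2)\le0.064$. Hence, with probability at least $1/4$, the guess is wrong and this average is within $\gamma/2$ of $\varsigma_\theta\gamma$. This is true for every value of the shocks.

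The two shocks of type $\theta$ differ by at most $\gamma/4$ with probability at least $\min\{1,\gamma/(4\rho)\}$. When all these events occur, the chosen action loses at least $\gamma/4$. Thus
$$\mathbf E[e(\sigma)]\ge\frac12\cdot\frac14\cdot\frac\gamma4\cdot\min\left\{1,\frac\gamma{4\rho}\right\}.$$
Some fixed choice of base payoffs attains at least this expectation. ∎

**Proof of Proposition 1.** Let entering have base payoff $\frac12$ against one quarter of the opposing types and $-\frac12$ against the rest. Including the shocks, entering is worse than staying by at least $1/8$ for every type.

Fix a type and use unscaled regrets. On a visit, let $\Delta$ be the sampled payoff of entering minus that of staying. Then $|\Delta|\le1$, and $\Delta\ge3/8$ with probability $1/4$, independently of the past. If the current probability of entering is $q$, the update adds $(1-q)\Delta$ to the total for entering and $-q\Delta$ to the total for staying, and then truncates both at zero.

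The update has norm at most 1 and is orthogonal to the current totals. After $j$ visits, the totals therefore have Euclidean norm at most $\sqrt j$ and sum at most $\sqrt{2j}$.

Suppose that visit $j$ has $\Delta\ge3/8$. If $q\ge1/2$, the new probability of entering is also at least $1/2$. If $q<1/2$, the new total for entering is at least $3/16$. In either case the new probability is at least $1/(8\sqrt j)$.

So, given exactly $j\ge0$ visits before iteration $t$, the expected probability of entering under $\sigma^t$ is at least $1/(32\sqrt{1+j})$. For $t\le T$, the expected number of visits is at most $T/n$. Jensen's inequality gives
$$\mathbf E[e(\sigma^t)]\ge\frac12\cdot\frac18\cdot\frac1{32\sqrt{1+T/n}}.$$
In this game exploitability is affine in player 1's strategy, so the bound passes to every average with deterministic weights. ∎
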